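\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tow}{\operatorname{tow}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Ap}{\mathrm{Ap}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\oo}{\mathsf{o}}

\title{The cost of Sahlqvist completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modal formula which follows in first-order logic from the frame correspondents of some Sahlqvist axioms is derivable from the axioms themselves. We determine the worst-case cost of this passage. For every finite set of inductive axioms of classical modal logic with unary modalities, a first-order derivation of degree $n$ yields a Hilbert derivation of length at most $\tow(\tow(O(n)))$, a tower of exponentials whose height is itself a tower. Here the degree bounds the height of the derivation, the depth of its formulas, and the length of the modal formula. The bound is optimal up to the implied constant. It is attained by three analytic Sahlqvist axioms with six modalities, and by a single Sahlqvist axiom with one modality, even if only lines are counted and the Hilbert calculus has converse and universal modalities. For derivations whose cuts are prenex with $d$ blocks of quantifiers, the worst-case height of the tower is $(d\pm O(1))$-fold exponential in the length of the derivation.
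\end{abstract}

\tableofcontents

\section{Introduction}

Sahlqvist's theorem \cite{Sah}, extended to inductive formulas by Goranko and Vakarelov \cite{GV}, gives two ways of proving the theorems of a modal logic. One can derive them from the axioms in a Hilbert calculus, or reason in first-order logic from the frame correspondents of the axioms. Negri's labelled calculi \cite{Neg} are built on the second way. The algorithm MASSA of De Domenico, Greco and Palmigiano \cite{DGP} links the two: from a definite analytic inductive axiom it computes a geometric correspondent, the associated rule, and a cut-free derivation of the axiom by means of that rule.

Such a derivation makes one direction cheap, since with it a Hilbert derivation can be translated line by line. The other direction is usually proved by means of the canonical frame, and that argument gives no estimate of length. It leaves open how much deductive power is gained when an axiom is exchanged for its correspondent.

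We answer this question for the worst case. Put $\exp_0(n)=n$, $\exp_{d+1}(n)=2^{\exp_d(n)}$ and $\tow(n)=\exp_n(1)$. Let $\Sigma$ be a finite set of inductive axioms with unary modalities, analytic or not. Suppose that a modal formula of length at most $n$ has a first-order derivation from the correspondents of $\Sigma$, of height at most $n$ and with formulas of depth at most $n$. We show that it has a Hilbert derivation from $\Sigma$ with at most
\[\tow(\tow(O(n)))\]
symbols (Theorem \ref{thm:upper}). For suitable $\Sigma$, as many as $\tow(\tow(\Omega(n)))$ lines are necessary. One can take for $\Sigma$ three analytic Sahlqvist axioms with six modalities (Theorem \ref{thm:lower}), or one Sahlqvist axiom of the basic modal language (Theorem \ref{thm:uni}). The same theorems measure the effect of quantifiers in lemmas. For derivations with $n$ symbols and prenex cuts with $d$ quantifier blocks, the worst-case cost is $\tow(\exp_{d\pm O(1)}(n))$. Up to an additive constant, therefore, each quantifier alternation adds one exponential to the \emph{height} of the tower.

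The inner tower comes from cut elimination. The outer one comes from counting modal types: we show that a Herbrand refutation needs only axiom instances whose modal depth is polynomial in its size. For the lower bound, the two costs must be incurred by the same formulas. We express the iteration functionals used by Statman \cite{Sta} through analytic axioms, and let them drive an argument about the Church--Rosser axiom, the leading example of \cite{DGP}. Every three rounds of that argument cost a Hilbert calculus one exponential, whereas first-order logic carries out $\tow(n)$ rounds in $O(n)$ inferences.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the calculi and states the classical results that we use. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:axioms} introduces the three axioms and the short first-order derivations, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:ext} extends it to one modality and to other calculi. Section \ref{sec:concl} discusses related work and open questions.

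\section{Preliminaries}\label{sec:prelim}

\subsection{Hilbert calculi}

Formulas are built from proposition variables, $\top$ and $\bot$ by $\neg,\wedge,\vee,\to$ and unary modalities $\dia a$, $[a]$, where $a$ ranges over a finite set $I$. The length of $\psi$ is written $|\psi|$. A formula \emph{holds} in a Kripke model if it is true at every world. Throughout, $\Sigma$ is a finite set of formulas, and implied constants may depend on $\Sigma$ and on its chosen correspondent.

The calculus $\HH(\Sigma)$ has a finite complete set of axiom schemes for classical propositional logic, the schemes $[a](p\to q)\to([a]p\to[a]q)$ and $\dia a p\leftrightarrow\neg[a]\neg p$, the members of $\Sigma$ as schemes, modus ponens and necessitation. Derivations are sequences of formulas, called \emph{lines}. The calculus $\HH^+(\Sigma)$ adds a converse for each modality and the universal modality, with their usual finitely many axioms and rules \cite{BRV}. In models, these additional modalities always have their intended meaning.

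Our upper bounds count symbols in $\HH(\Sigma)$, and our lower bounds count lines in $\HH^+(\Sigma)$. The following device is familiar from the study of extended Frege systems (cf.~\cite{Jer}).

\begin{lemma}\label{lem:lines}
If $\psi$ has an $\HH^+(\Sigma)$-derivation with $\ell$ lines, then there is a subformula-closed set $\Phi$ of $O(\ell+|\psi|)$ formulas such that $\psi$ holds in every model in which all instances of $\Sigma$ that belong to $\Phi$ hold.
\end{lemma}
\begin{proof}
For each line, fix the axiom or rule scheme and the substitution $\sigma$ which justify it. Let $\Psi$ consist of the subformulas of $\psi$ and, for each line, the formulas $\sigma(\xi)$ where $\xi$ is a subformula of the scheme other than a variable. Put $\theta^*=\bot$ if $\theta\notin\Psi$. If $\theta\in\Psi$, obtain $\theta^*$ by applying $*$ to the immediate subformulas of $\theta$, if any. Then $\psi^*=\psi$, and $\sigma(\xi)^*$ is the instance of $\xi$ under $p\mapsto\sigma(p)^*$. So $*$ turns the derivation into a derivation of $\psi$ within the subformula-closed set $\Phi=\{\theta^*:\theta\in\Psi\}\cup\{\bot\}$. The claim follows by soundness.
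\end{proof}

\subsection{Inductive formulas}\label{sec:ind}

\emph{Positive} formulas $\pi$ are built from variables, $\top$ and $\bot$ by $\wedge,\vee,\dia a,[a]$. \emph{Box formulas} $\beta$ with \emph{head} $p$, and \emph{antecedents} $\gamma$, are given by
\[\beta::=p\mid[a]\beta\mid\pi\to\beta,\qquad\qquad \gamma::=\beta\mid\neg\pi\mid\gamma\wedge\gamma\mid\dia a\gamma .\]
The formula $\neg\gamma$ is \emph{definite inductive} if the variables can be strictly ordered so that, in each box formula of $\gamma$, the variables of the positive premises $\pi$ precede the head. An inductive formula \cite{GV}, and in particular a Sahlqvist or analytic inductive formula, is equivalent in the minimal normal logic to a conjunction of definite inductive formulas, possibly after some variables are replaced by their negations. Replacing $\Sigma$ by an interderivable finite set changes lengths at most polynomially. For the upper bounds we may thus assume that all axioms are definite.

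We need the explicit form of the correspondent of $\neg\gamma$. Label $\gamma$ by $x_0$. Conjuncts inherit the label of a conjunction. If $\dia a\gamma'$ has label $x_i$, give $\gamma'$ the next unused label $x_j$, and let $G_j$ be the atom $x_iR_ax_j$. Let $x_0,\dots,x_b$ be all the labels, and write $x_\beta$, $x_\pi$ for the labels of the constituents $\beta$, $\neg\pi$ of $\gamma$. By recursion along the order of the variables, define
\begin{gather*}
\rho_p(x,y):=(x=y),\qquad \rho_{[a]\beta}(x,y):=\exists u\,(xR_au\wedge\rho_\beta(u,y)),\qquad \rho_{\pi\to\beta}(x,y):=\pi^\mu(x)\wedge\rho_\beta(x,y),\\
\mu_p(y):=\bigvee\{\rho_\beta(x_\beta,y):\beta\text{ is a constituent of $\gamma$ with head }p\}.
\end{gather*}
Here $\pi^\mu(x)$ is the standard translation $\ST_x(\pi)$ with $\mu_q$ substituted for the predicate of each variable $q$. All these formulas may have $x_0,\dots,x_b$ as parameters. By the minimal valuation argument \cite{Sah,GV}, a frame validates $\neg\gamma$ if and only if it satisfies
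\begin{equation}\label{eq:alpha}
\forall x_0\,\forall x_1\Big(G_1\to\cdots\forall x_b\Big(G_b\to\bigvee\{\pi^\mu(x_\pi):\neg\pi\text{ is a constituent of }\gamma\}\Big)\cdots\Big).
\end{equation}
We write $\alpha_\Sigma$ for the set of these sentences. A \emph{correspondent} of $\Sigma$ is any finite set $\Theta$ of first-order sentences which defines the frames of $\Sigma$. It is logically equivalent to $\alpha_\Sigma$.

\begin{example}
For the Church--Rosser axiom $\Diamond\Box p\to\Box\Diamond p$, take $\gamma=\Diamond\Box p\wedge\Diamond\neg\Diamond p$. Then $\mu_p(y)$ is $\exists u(x_1Ru\wedge u=y)$, and \eqref{eq:alpha} is
\[\forall x_0\forall x_1\big(x_0Rx_1\to\forall x_2\big(x_0Rx_2\to\exists y(x_2Ry\wedge\exists u(x_1Ru\wedge u=y))\big)\big).\]
Up to the position of the quantifiers, this is the output of MASSA.
\end{example}

\subsection{First-order derivations}

We use the sequent calculus G3c with cut \cite{TS}, and allow initial sequents $\Gamma,A\vdash A,\Delta$ for arbitrary $A$. A derivation is \emph{normal} if it is cut-free and its initial sequents are atomic.

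\begin{definition}
A \emph{first-order derivation of $\psi$ from $\Theta$} is a derivation of $\Theta,\Eq\vdash\ST_x(\psi)$, where $\Eq$ consists of the equality axioms for the relations $R_a$ and the predicates of the variables of $\psi$. Its \emph{degree} is the maximum of its height, the depths of the syntax trees of its formulas, and $|\psi|$.
\end{definition}

\begin{theorem}[Cut elimination]\label{thm:cut}
There is a constant $c$ with the following properties.
\begin{enumerate}[(i)]
\item If a derivation has height at most $n$, formulas of depth at most $n$, and cut formulas of depth at most $r$, then its end-sequent has a normal derivation with at most $\exp_{c(r+1)}(n)$ inferences \textup{(cf.~\cite[Chapter 5]{TS})}.
\item If a derivation has at most $n$ symbols, and its cut formulas are prenex with at most $d$ blocks of like quantifiers, then its end-sequent has a normal derivation with at most $\exp_{d+c}(n)$ inferences \textup{(cf.~\cite{Ger,Bus15})}.
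\end{enumerate}
\end{theorem}

The \emph{Skolem form} of a formula is obtained from its negation normal form, with distinct bound variables, as follows. For each subformula $\exists y\,\xi$ with free variables $\bar x$, delete the quantifier and replace $y$ by $f(\bar x)$, for a new symbol $f$. An \emph{instance over} a set $U$ of closed terms is obtained from the Skolem form by deleting the universal quantifiers and replacing their variables by members of $U$. Variables free in the original formula count as constants.

\begin{theorem}[Herbrand, cf.~\cite{Bus98}]\label{thm:herbrand}
If $\Gamma\vdash A$ has a normal derivation with $N$ inferences, then for some set $U$ of at most $N+1$ closed terms, the set of instances of $\Gamma\cup\{\neg A\}$ over $U$ is propositionally unsatisfiable.
\end{theorem}

\section{From first-order derivations to modal derivations}\label{sec:upper}

This section proves the upper bound. A model of finitely many instances of $\Sigma$ need not satisfy $\alpha_\Sigma$. We show that it satisfies $\alpha_\Sigma$ approximately, and that a small Herbrand refutation cannot detect the error.

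\subsection{Truth up to a given depth}

Fix a finite set $\Sigma$ of definite inductive formulas, a formula $\psi$ and a number $k$. Up to equivalence, there are finitely many formulas of modal depth at most $k$ in the variables of $\psi$. Take as representatives the disjunctions of normal forms \cite{Fin}, and let $\Sigma^k$ be the set of instances of $\Sigma$ by these representatives. Let $M$ be a model in which $\Sigma^k$ holds.

Write $u\sim_jv$ if $u$ and $v$ agree on all formulas of modal depth at most $j$ in the variables of $\psi$. Write $uR_a^jv$ if $u\sim_ju'R_av'\sim_jv$ for some $u',v'$. Each $\sim_j$-class is defined by a formula $\theta$ of modal depth at most $j$. By considering $\dia a\theta$ we get:
\begin{equation}\label{eq:back}
\text{if }uR_a^{j+1}v,\text{ then }uR_av'\text{ for some }v'\sim_jv.
\end{equation}

\begin{definition}
\emph{Restricted} formulas are built from $\top$, $\bot$, $x=y$, $xR_ay$, $Px$ and $\neg Px$, where $P$ is the predicate of a variable of $\psi$, by $\wedge$, $\vee$, $\exists y$, $\forall y$ and the guarded quantifiers $\forall y(xR_ay\to\cdot\,)$ with $y$ distinct from $x$. The \emph{rank} is the nesting depth of guarded quantifiers.

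For an assignment $g$ in $M$, the relation $g\Vdash_j\xi$ is defined like ordinary satisfaction, with three exceptions. Equality is read as $\sim_j$, the atom $xR_ay$ is read by means of $R_a^j$, and
\[g\Vdash_j\forall y(xR_ay\to\xi)\quad\text{iff}\quad g[y\mapsto v]\Vdash_i\xi\ \text{ whenever }i<j\text{ and }g(x)R_a^{i+1}v.\]
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If $g\Vdash_j\xi$ and $i\le j$, then $g\Vdash_i\xi$.
\item If $g\Vdash_j\xi$ and $g(x)\sim_jg'(x)$ for all $x$, then $g'\Vdash_j\xi$.
\item If $g[y\mapsto v]\Vdash_j\xi$ for all $R_a$-successors $v$ of $g(x)$, then $g\Vdash_j\forall y(xR_ay\to\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow by induction on $\xi$, since $\sim_j$ refines $\sim_i$ for $i\le j$ and $R_a^i$ is invariant under $\sim_i$. For (iii), let $i<j$ and $g(x)R_a^{i+1}v$. By \eqref{eq:back}, $g(x)$ has an $R_a$-successor $v'\sim_iv$. Then $g[y\mapsto v']\Vdash_i\xi$ by (i), and $g[y\mapsto v]\Vdash_i\xi$ by (ii).
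\end{proof}

\begin{lemma}\label{lem:forced}
Every sentence $\alpha\in\alpha_\Sigma$ is restricted, and $\Vdash_k\alpha$. The negation normal form $\xi$ of $\neg\ST_x(\psi)$, written with guarded quantifiers, is restricted, and $g\Vdash_k\xi$ whenever $\psi$ is false at $g(x)$.
\end{lemma}
\begin{proof}
The formulas are restricted by construction. Consider the sentence \eqref{eq:alpha} for $\neg\gamma\in\Sigma$. By Lemma \ref{lem:basic}(iii), it suffices to take an assignment $g$ under which $G_1,\dots,G_b$ are really true, and to find a constituent $\neg\pi$ with $g\Vdash_k\pi^\mu(x_\pi)$. Define a valuation of the variables of $\gamma$ by
\[V(p)=\{v:g[y\mapsto v]\Vdash_k\mu_p(y)\}.\]
By Lemma \ref{lem:basic}(ii), $V(p)$ is a union of $\sim_k$-classes. Since $\Sigma^k$ holds in $M$, the formula $\gamma$ is false at $g(x_0)$ under $V$. With $x,y$ distinct from the labels, we have:
\begin{enumerate}[(a)]
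\item if a positive $\pi$ is true at $u$ under $V$, then $g[x\mapsto u]\Vdash_k\pi^\mu(x)$;
\item if a box formula $\beta$ with head $p$ is false at $u$ under $V$, then $g[x\mapsto u,y\mapsto v]\Vdash_k\rho_\beta(x,y)$ for some $v\notin V(p)$.
\end{enumerate}
Claim (a) follows by induction on $\pi$. Use the definition of $V$ for variables, $R_a\subseteq R_a^k$ for diamonds, and Lemma \ref{lem:basic}(iii) for boxes. Claim (b) follows by induction on $\beta$. For $p$ take $v=u$, for $[a]\beta$ pass to a successor at which $\beta$ is false, and for $\pi\to\beta$ use (a).

By (b) and the definition of $V$, every constituent $\beta$ is true at $g(x_\beta)$ under $V$. As $\gamma$ is false, some constituent $\neg\pi$ is false at $g(x_\pi)$. Now (a) gives $g\Vdash_k\pi^\mu(x_\pi)$.

The assertion about $\psi$ is proved by the induction used for (a), applied to the negation normal form of $\neg\psi$ with the valuation of $M$.
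\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $\psi$ is false at some world of $M$. Let $r\ge1$ bound the ranks of the formulas in Lemma \ref{lem:forced}, and let $E$ be a set of instances of $\alpha_\Sigma\cup\Eq\cup\{\neg\ST_x(\psi)\}$ which contains at most $m$ distinct atoms. If $k\ge(m+1)r$, then $E$ is propositionally satisfiable.
\end{lemma}
\begin{proof}
Interpret $x$ as a world at which $\psi$ is false. Let $f$ be the Skolem symbol of $\exists y\,\xi(\bar x,y)$. Let $f(\bar u)$ be a world $v$ such that $\Vdash_j\xi(\bar u,v)$ for the largest possible $j\le k$, or any world if there is no such $j$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:skolem}
\Vdash_j\exists y\,\xi(\bar u,y)\quad\text{implies}\quad\Vdash_j\xi(\bar u,f(\bar u)),\qquad\text{for every }j\le k.
\end{equation}
Every closed term now denotes a world. Let $S_j$ be the set of atoms $A$ of $E$ with $\Vdash_jA$. The chain $S_0\supseteq S_r\supseteq\dots\supseteq S_{(m+1)r}$ has $m+2$ members, so $S_j=S_{j+1}=\dots=S_{j+r}$ for some $j\le k-r$. Declare exactly the atoms in $S_j$ true.

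The instances of $\Eq$ in $E$ are true, because $\sim_j$ is an equivalence relation which respects $R_a^j$ and the unary predicates. For the other members of $E$ we prove the following claim. Let $\xi$ be a subformula of one of the restricted formulas in question, with closed terms for its free variables, and let $\xi^\circ$ be a corresponding part of a member of $E$. If $\xi$ has rank at most $e\le r$ and $\Vdash_{j+e}\xi$, then $\xi^\circ$ is true.

We use induction on $\xi$. Literals, $\wedge$, $\vee$ and unguarded $\forall$ are immediate, and $\exists$ follows from \eqref{eq:skolem}. Let $\xi$ be $\forall y(tR_ay\to\xi_1)$, so that $e\ge1$ and $\xi^\circ$ is $tR_at'\to\xi_1^\circ$. If $tR_at'$ is true, it belongs to $S_j=S_{j+e}$. Hence $\Vdash_{j+e-1}\xi_1(t')$. As $\xi_1$ has rank at most $e-1$, the formula $\xi_1^\circ$ is true.

The claim with $e=r$, together with Lemmas \ref{lem:forced} and \ref{lem:basic}(i), shows that all members of $E$ are true.
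\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:normal}
Let $\Sigma$ be a finite set of definite inductive formulas. If $|\psi|\le n$ and $\psi$ has a normal first-order derivation from $\alpha_\Sigma$ with $N$ inferences, then $\psi$ has an $\HH(\Sigma)$-derivation with at most $\tow\big((N+2)^{O(n)}\big)$ symbols.
\end{proposition}
\begin{proof}
The end-sequent contains $O(n)$ atoms and quantifiers. So Theorem \ref{thm:herbrand} gives an unsatisfiable set of instances with $m\le(N+2)^{O(n)}$ atoms. The ranks are bounded by some $r=O(n)$. Put $k=(m+1)r$. By Lemma \ref{lem:gap}, $\psi$ holds in every model in which $\Sigma^k$ holds.

The number $t_j$ of normal forms of depth $j$ satisfies $t_0\le2^n$ and $t_{j+1}\le2^{n+|I|t_j}$. A normal form of depth $j+1$ is a conjunction of at most $n$ literals and $|I|t_j$ possibly negated formulas $\dia a\theta$, with $\theta$ a normal form of depth $j$. Thus the total length $L$ of $\Sigma^k\cup\{\psi\}$ is at most $\tow(O(k+n))$.

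It remains to derive $\psi$ from $\Sigma^k$ with $2^{O(L)}$ symbols. This is the usual elimination of Hintikka sets (cf.~\cite[Chapter 6]{BRV}). Consider the truth assignments to the subformulas of $\Sigma^k\cup\{\psi\}$ which respect the Boolean connectives and make $\Sigma^k$ true. Call $\tau'$ an $a$-successor of $\tau$ if it respects the true formulas $[a]\theta$ and the false formulas $\dia a\theta$ of $\tau$. Repeatedly delete an assignment having a true $\dia a\theta$ or a false $[a]\theta$ which no remaining $a$-successor witnesses. At each deletion, the negation of the conjunction describing the assignment follows from $\Sigma^k$ and the earlier negations by a truth table, necessitation and the modal axioms, with $2^{O(L)}$ symbols. There are at most $2^L$ deletions. The surviving assignments, if any, form a model in which every subformula has its assigned value. So all of them make $\psi$ true, and one more truth table derives $\psi$.
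\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Sigma$ be a finite set of inductive formulas with unary modalities, and let $\Theta$ be a correspondent of $\Sigma$. There is a constant $c$ such that the following hold for all $n$ and $d$.
\begin{enumerate}[(i)]
\item If $\psi$ has a first-order derivation from $\Theta$ of degree at most $n$, then it has an $\HH(\Sigma)$-derivation with at most $\tow(\tow(cn))$ symbols.
\item If $\psi$ has a first-order derivation from $\Theta$ with at most $n$ symbols, whose cut formulas are prenex with at most $d$ quantifier blocks, then it has an $\HH(\Sigma)$-derivation with at most $\tow(\exp_{d+c}(n))$ symbols.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:cut} gives a normal derivation from $\Theta$ with $\tow(O(n))$ inferences in case (i), and with $\exp_{d+O(1)}(n)$ inferences in case (ii). Cut it against fixed normal derivations of the members of $\Theta$ from $\alpha_\Sigma$ and $\Eq$. The new cuts have fixed depth, so by Theorem \ref{thm:cut}(i) their elimination costs a fixed number of exponentials. Now apply Proposition \ref{prop:normal}.
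\end{proof}

\section{Three analytic axioms}\label{sec:axioms}

This section introduces the formulas which attain the bound, and gives their first-order derivations. We use $\Diamond$, with relation $R$, and five further modalities $\mathsf a,\mathsf l,\mathsf r,\mathsf t,\oo$. Put
\[\theta\cdot\theta':=\dia{\mathsf a}(\dia{\mathsf l}\theta\wedge\dia{\mathsf r}\theta'),\qquad \T:=\dia{\mathsf t}\top,\qquad \Ap(f,y,z):=\exists u(zR_{\mathsf a}u\wedge uR_{\mathsf l}f\wedge uR_{\mathsf r}y).\]
We read $\Ap(f,y,z)$ as `$z$ results from applying $f$ to $y$', and $wR_\oo v$ as `$w$ owns $v$'. The set $\Sigma_*$ consists of
\begin{align}
&\Diamond\Box p\to\Box\Diamond p,\tag{G}\\
&(\T\cdot p)\cdot q\to p\cdot(p\cdot q),\tag{Tw}\\
&(\dia\oo\top\wedge[\oo]p)\cdot[\oo]q\to[\oo](p\wedge\Box q).\tag{St}
\end{align}
These are Sahlqvist formulas. They are analytic in the sense of \cite{GMPTZ,DGP}, since in their negation normal forms no box lies in the scope of a diamond. They correspond to the universal closures of
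\begin{align}
&xRy\wedge xRz\to\exists w(yRw\wedge zRw),\tag{g}\\
&\ST_t(\T)\wedge\Ap(t,f,f')\wedge\Ap(f',y,z)\to\exists u(\Ap(f,y,u)\wedge\Ap(f,u,z)),\tag{tw}\\
&fR_\oo w\wedge\Ap(f,y,z)\wedge zR_\oo v\to fR_\oo v\wedge\forall v'(vRv'\to yR_\oo v').\tag{st}
\end{align}

\subsection{Hexagons}

Take variables $q_0,q_1,q_2$, with indices modulo $3$, and $p_1,\dots,p_4$. Put
\begin{gather*}
\kappa_m:=q_{m+1}\wedge q_{m+2},\qquad \zeta:=\Diamond\kappa_0\wedge\Diamond\kappa_1\wedge\Diamond\kappa_2,\qquad \chi:=\bigwedge_m(\kappa_m\to\Box q_m),\\
\begin{aligned}
\eta:=\Box\Big(\kappa_0\to\bigvee_ip_i\Big)\wedge\bigwedge_i\Big(&\big(\Diamond(\kappa_0\wedge p_i)\to\Box(\kappa_1\to p_i)\big)\wedge\big(\Diamond(\kappa_1\wedge p_i)\to\Box(\kappa_2\to p_i)\big)\\
&\wedge\big(\Diamond(\kappa_2\wedge p_i)\to\Box(\kappa_0\to\neg p_i)\big)\Big).
\end{aligned}
\end{gather*}
A \emph{hexagon} in a model consists of a \emph{top} $(x_0,x_1,x_2)$ and a \emph{bottom} $(v_0,v_1,v_2)$ such that $x_mRv_{m+1}$, $x_mRv_{m+2}$, and $\kappa_m$ is true at $v_m$, for each $m$. The six worlds need not be distinct.

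\begin{lemma}\label{lem:hex}
\begin{enumerate}[(i)]
\item If $\zeta$ is true at $x$, then $(x,x,x)$ is the top of a hexagon.
\item Assume \textup{(g)}. If $\chi$ is true throughout the bottom of a hexagon, then that bottom is the top of another hexagon.
\item The formula $\eta$ is false somewhere in the top of every hexagon.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is clear. For (ii), condition (g) at $x_m$ gives a common successor $v'_m$ of $v_{m+1}$ and $v_{m+2}$. By $\chi$, it satisfies $q_{m+1}$ and $q_{m+2}$. For (iii), suppose that $\eta$ is true throughout the top. By $\eta$ at $x_2$, some $p_i$ is true at both $v_0$ and $v_1$. By $\eta$ at $x_0$ it is true at $v_2$, and by $\eta$ at $x_1$ it is then false at $v_0$, a contradiction.
\end{proof}

\subsection{Short first-order derivations}

A \emph{numeral} is a formula built from $\T$ by the operation $\cdot$. Its \emph{value} and its \emph{left depth} $\lambda$ are given by
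\[\val(\T)=2,\quad\val(\nu\cdot\nu')=\val(\nu')^{\val(\nu)},\qquad\lambda(\T)=0,\quad\lambda(\nu\cdot\nu')=\max(\lambda(\nu)+1,\lambda(\nu')).\]
Note that $|\nu|=O(\val(\nu))$. For a numeral $\nu$ put
\[\sigma:=\dia\oo\top\wedge[\oo]\Box\chi,\qquad\qquad\psi_\nu:=\neg\Big(\big((\nu\cdot\sigma)\cdot[\oo]\eta\big)\wedge\dia\oo\zeta\Big).\]
Informally, $\psi_\nu$ is proved by using Lemma \ref{lem:hex}(ii) $\val(\nu)$ times. The hereditary predicates of Statman \cite{Sta} and Orevkov \cite{Ore} shorten this argument.

\begin{proposition}\label{prop:short}
Let $\Theta$ be a correspondent of $\Sigma_*$.
\begin{enumerate}[(i)]
\item The formula $\psi_\nu$ has a first-order derivation from $\Theta$ of degree $O(|\nu|)$ with $O(|\nu|)$ inferences.
\item Fix $d$. If $\lambda(\nu)+3\le d$, then $\psi_\nu$ has a first-order derivation from $\Theta$ with $O(|\nu|^3)$ symbols whose cut formulas are prenex with at most $d$ quantifier blocks. Here the implied constant depends on $d$.
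\end{enumerate}
\end{proposition}
\begin{proof}
Let $H_0(w)$ be the universal formula which says that there is no hexagon whose three top worlds are owned by $w$. Put
\[H_{k+1}(f):=\forall y\forall z\big(\Ap(f,y,z)\wedge H_k(y)\to H_k(z)\big).\]
The depth of $H_k$ is $O(k+1)$. With $\Theta$ and $\Eq$ added on the left, the following sequents are valid:
\begin{enumerate}[(1)]
\item $\ST_y([\oo]\eta)\vdash H_0(y)$;
\item $\ST_f(\sigma)\vdash H_1(f)$;
\item $\ST_t(\T)\vdash H_{k+2}(t)$;
\item $zR_{\mathsf a}u,\ uR_{\mathsf l}f,\ uR_{\mathsf r}y,\ H_{k+1}(f),\ H_k(y)\vdash H_k(z)$;
\item $\ST_x(\dia\oo\zeta),\ H_0(x)\vdash\bot$.
\end{enumerate}
Sequents (1) and (5) follow from Lemma \ref{lem:hex}(iii) and (i), and (4) follows from the definition. For (2), suppose that $\Ap(f,y,z)$ and that $z$ owns the top of a hexagon. By (st), $f$ owns the top and $y$ owns the bottom. By $\sigma$, the formula $\chi$ is true throughout the bottom. So $y$ owns the top of a hexagon, by Lemma \ref{lem:hex}(ii). For (3), assume $\Ap(t,f,f')$, $H_{k+1}(f)$, $\Ap(f',y,z)$ and $H_k(y)$. Take $u$ as in (tw). Two uses of $H_{k+1}(f)$ give $H_k(u)$ and then $H_k(z)$.

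Sequents (3) and (4) remain valid when a predicate letter is put in place of $H_k$. Substituting $H_k$ into fixed cut-free derivations, we see that (1)--(5) have cut-free derivations whose number of inferences does not depend on $k$.

Now work upwards from $\Theta,\Eq\vdash\ST_x(\psi_\nu)$. With $O(|\nu|)$ inferences, move the negated formula to the left and decompose the term $(\nu\cdot\sigma)\cdot[\oo]\eta$ down to its leaves $\T$, $\sigma$ and $[\oo]\eta$. Each subterm occurrence receives a variable, and each application contributes the three atoms in (4). Give the whole term type $0$. If an application has type $k$, give its left factor type $k+1$ and its right factor type $k$. Then $[\oo]\eta$ has type $0$, $\sigma$ has type $1$, and each $\T$ has a type between $2$ and $\lambda(\nu)+2$. Going from the leaves to the root, introduce $H_k(z)$ for the variable $z$ of each subterm of type $k$, by one cut against (1), (2), (3) or (4). The last formula introduced is $H_0(x)$, and (5) closes the derivation. This proves (i).

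By induction, $H_k$ is equivalent to a prenex $\Pi_{k+1}$ formula. For (ii), use these prenex formulas in place of the $H_k$ with $k<d$. The finitely many sequents (1)--(5) that are needed remain valid, so they have fixed cut-free derivations. The same construction gives $O(|\nu|)$ sequents, each with $O(|\nu|^2)$ symbols.
\end{proof}

\section{The upper bound is optimal}\label{sec:lower}

This section shows that $\psi_\nu$ has no short modal derivation. By Lemma \ref{lem:lines}, we have to falsify it in a model of any given small set of axiom instances. In our models, certain pairs of siblings have no common successor. The defect goes unnoticed because each of these worlds has a twin which the given formulas cannot distinguish from it. Choosing the twins takes care, since the choice changes the model, and formulas with converse modalities can see the change.

\subsection{Finding twins}

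\begin{definition}\label{def:uniform}
Let $Z$ be a finite set, and let $M_A$, for $\emptyset\ne A\subseteq Z$, be models with the same worlds and valuation. Suppose that the worlds are partitioned into a set of \emph{fixed} worlds and any number of \emph{cubes}, each of the form $\{w_X:X\subseteq Z\}$, and that $b$ families $(u_z)_{z\in Z}$ of fixed worlds are designated as \emph{rows}. The family $(M_A)$ is \emph{uniform with $b$ rows} if each variable has constant truth value on each cube, and each accessibility relation is the union of a list, independent of $A$, of relations of the following kinds and their converses:
\begin{enumerate}[(a)]
\item a set of pairs of fixed worlds, independent of $A$;
\item $C\times C'$, where $C$ is a cube and $C'$ is a cube or a singleton consisting of a fixed world;
\item $\{(w_X,w'_X):X\subseteq Z\}$, for two cubes;
\item $\{(w_X,u_z):z\in X\cup A\}$ or $\{(w_X,u_z):z\in(Z\setminus X)\cup A\}$, for a cube and a row.
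\end{enumerate}
\end{definition}

Only kind (d) depends on $A$. The converses of the accessibility relations and the universal relation are unions of the same form.

\begin{lemma}\label{lem:twins}
Let $(M_A)$ be uniform with $b$ rows, and let $\Phi$ be a subformula-closed set of $s$ formulas, possibly with converse and universal modalities. If $|Z|\ge2^{bs+1}$, then there is $A\subseteq Z$ with $|A|\ge2$ such that in $M_A$, for every row, the worlds $u_z$ with $z\in A$ agree on $\Phi$.
\end{lemma}
\begin{proof}
For $\emptyset\ne B\subseteq Z$, call a set $S$ of worlds \emph{$B$-stable} if
\begin{itemize}
\item in each cube, whether $w_X\in S$ depends only on $X\setminus B$; and
\item in each row, $S$ contains all or none of the $u_z$ with $z\in B$.
\end{itemize}
The $B$-stable sets are closed under Boolean operations, and remain stable when $B$ shrinks.

Let $S$ be $B$-stable, and let $Q_A$ be a relation of one of the kinds (a)--(d) or the converse of one. We claim that the set of $Q_A$-predecessors of members of $S$ is the same for all nonempty $A\subseteq B$, and satisfies the condition on cubes. This is clear for (a)--(c) and their converses. Consider the first relation in (d). By the condition on rows, $X\cup A$ contains some $z$ with $u_z\in S$ if and only if $X\cup B$ does, and this depends only on $X\setminus B$. For its converse, $u_z$ is a predecessor if and only if $z\in X\cup A$ for some $w_X\in S$. If $z\notin B$, this does not depend on $A$. If $z\in B$, it holds exactly when $S$ meets the cube, because adding $z$ to $X$ does not affect whether $w_X\in S$. The second relation in (d) is symmetric. This proves the claim, which then extends to unions of such relations.

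List $\Phi$ as $\theta_1,\dots,\theta_s$, with subformulas first. We construct $Z=B_0\supseteq\dots\supseteq B_s$, with $|B_i|\ge2^{-bi}|Z|$, such that each of $\theta_1,\dots,\theta_i$ has the same truth set in all $M_A$ with $A\subseteq B_i$, and this set is $B_i$-stable. Given $B_i$, the truth set of $\theta_{i+1}$ is the same for all nonempty $A\subseteq B_i$ and satisfies the condition on cubes. This is immediate for variables, constants and Boolean connectives, and follows from the claim for modalities. Divide $B_i$ into at most $2^b$ classes according to the truth values of $\theta_{i+1}$ in the $b$ rows, and let $B_{i+1}$ be a largest class. Finally, take $A=B_s$.
\end{proof}

\subsection{The models}\label{sec:models}

Fix $h\ge1$. Let $Z_0=\{1,2,3,4\}$. For $i<h$, let $Z_{i+1}$ consist of the subsets of $Z_i$ of size $|Z_i|/2$. For $m\ge2$, the number $\binom{2m}{m}$ is even and exceeds $2^m$. By induction, $|Z_i|$ is therefore even and
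\begin{equation}\label{eq:size}
|Z_i|\ge2\tow(i)+2\qquad(i\le h).
\end{equation}
Put $Z=Z_h$, and let $Z_{h+1}$ be the full power set of $Z$. Let $\emptyset\ne A\subseteq Z$. For $X\in Z_{i+1}$, define subsets of $Z_i$ by
\[X^+=X,\quad X^-=Z_i\setminus X\quad\text{if }i<h;\qquad\qquad X^+=X\cup A,\quad X^-=(Z\setminus X)\cup A\quad\text{if }i=h.\]
The model $M_A$ consists of a sequence of levels, three sinks, and a hierarchy of functionals.

\paragraph{Levels and sinks.} Each level $t\in\mathbb N$ has three parts, numbered $0,1,2$. Within a level, $m{:}z$ denotes the world of part $m$ with index $z$. Each part of level $0$ is indexed by $Z_0$. The table lists the worlds of each higher level and their $R$-successors in the level immediately below. In it, $0\le i\le h$, $z$ ranges over $Z_i$, $X$ ranges over $Z_{i+1}$, and $m{:}X^\pm$ stands for all $m{:}z$ with $z\in X^\pm$.
\[
\begin{array}{c|l|l|l}
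\text{level}&\text{part }0&\text{part }1&\text{part }2\\\hline
3i+1&0{:}z\ \to\ 1{:}z,\ 2{:}z&1{:}X\ \to\ 0{:}X^+,\ 2{:}X^-&2{:}z\ \to\ 0{:}z,\ 1{:}z\\
3i+2&0{:}X\ \to\ 1{:}X,\ 2{:}X^+&1{:}z\ \to\ 0{:}z,\ 2{:}z&2{:}X\ \to\ 0{:}X^-,\ 1{:}X\\
3i+3&0{:}X\ \to\ 1{:}X^-,\ 2{:}X&1{:}X\ \to\ 0{:}X,\ 2{:}X&2{:}X\ \to\ 0{:}X,\ 1{:}X^+
\end{array}
\]
In a level $t\ge3h+4$, all parts are indexed by $Z_{h+1}$, and $m{:}X$ sees $(m+1){:}X$ and $(m+2){:}X$ in level $t-1$. Such a level also contains, outside its three parts, a \emph{root} for each $X\in Z_{h+1}$, which sees $0{:}X$, $1{:}X$ and $2{:}X$ in level $t-1$.

There are three \emph{sinks} $s_0,s_1,s_2$. Every world of part $m$ sees $s_m$. The sinks and the worlds of level $0$ see all three sinks. This completes the definition of $R$.

The variable $q_m$ is true exactly at $s_m$ and in the parts $m+1$ and $m+2$ of all levels. Hence $\kappa_m$ is true exactly in the parts numbered $m$. The variable $p_i$ is true exactly at the worlds of level $0$ with index $i$.

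\paragraph{Functionals.} Add disjoint sets of worlds $D_0=\mathbb N$ and $D_{k+1}=D_k^{D_k}$, for $k\in\mathbb N$. For each $f\in D_{k+1}$ and $y\in D_k$, add a new world $u$ with $f(y)R_{\mathsf a}u$, $uR_{\mathsf l}f$ and $uR_{\mathsf r}y$. Then $\Ap(f,y,z)$ means $z=f(y)$. Let $\iota_k^m\in D_{k+2}$ send each $f\in D_{k+1}$ to its $m$-fold iterate. The relation $R_{\mathsf t}$ consists of a loop at each $\iota_k^2$. The number $j\in D_0$ owns level $j+1$ and the sinks. The successor function in $D_1$ owns all levels $t\ge2$ and the sinks. No other world owns anything.

\medskip
The family $(M_A)$ is uniform with five rows. The cubes are the parts and the sets of roots which are indexed by $Z_{h+1}$. The rows are parts $0$ and $2$ of levels $3h$ and $3h+1$, and part $1$ of level $3h+2$.

\begin{lemma}\label{lem:false}
Conditions \textup{(tw)} and \textup{(st)} are true in $M_A$. If $\val(\nu)\ge3h+3$, then $\psi_\nu$ is false at the world $\val(\nu)\in D_0$.
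\end{lemma}
\begin{proof}
Condition (tw) says that $\iota_k^2(f)(y)=f(f(y))$. In (st), $f$ must be the successor function, so $z=y+1$ owns level $y+2$ and the sinks. These worlds are owned by $f$. Their $R$-successors are sinks or lie in level $y+1$, so they are owned by $y$.

The formula $\chi$ is true at the sinks and in all levels $t\ge1$, because there a world of part $m$ sees only $s_m$ and worlds of the other two parts. So $\sigma$ is true at the successor function.

The formula $\eta$ is vacuously true at the sinks. It is also true in level $1$. Apart from sinks, a world of part $0$ or $2$ sees two worlds with the same index, in parts $1,2$ or in parts $0,1$ respectively. A world $1{:}X$ sees worlds of parts $0$ and $2$ with disjoint sets of indices, since $h\ge1$. So $[\oo]\eta$ is true at $0\in D_0$.

We have $\iota_{k+1}^m(\iota_k^j)=\iota_k^{j^m}$. By induction, a numeral $\nu$ is thus true at $\iota_k^{\val(\nu)}$ for every $k$. Hence $(\nu\cdot\sigma)\cdot[\oo]\eta$ is true at $\val(\nu)\in D_0$. This world owns level $\val(\nu)+1\ge3h+4$, and $\zeta$ is true at the roots of that level.
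\end{proof}

Call two worlds \emph{siblings} if they have a common $R$-predecessor, and write $u\downarrow v$ if they have a common $R$-successor.

\begin{lemma}\label{lem:siblings}
If $u,v$ are siblings in $M_A$ and $u\downarrow v$ fails, then $\{u,v\}=\{0{:}z,2{:}z\}$ in level $3h$, for some $z\in A$. Moreover, in level $3h$ we have $0{:}z\downarrow2{:}z'$ whenever $z\ne z'$.
\end{lemma}
\begin{proof}
Siblings have a sink as a common successor if one of them is a sink, if they lie in the same part, or if they lie in level $0$. All other siblings lie in different parts of one level $t\ge1$. The table gives the following common successors.
\[
\begin{array}{c|lll}
3i+1&0{:}z\downarrow2{:}z,&1{:}X\downarrow2{:}z\ \text{ if }z\in X^+,&1{:}X\downarrow0{:}z\ \text{ if }z\in X^-\\
3i+2&0{:}X\downarrow2{:}X,&0{:}X\downarrow1{:}z\ \text{ if }z\in X^+,&2{:}X\downarrow1{:}z\ \text{ if }z\in X^-\\
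3i+3&0{:}X\downarrow1{:}X,&1{:}X\downarrow2{:}X,&0{:}X\downarrow2{:}Y\ \text{ if }X^-\cap Y^+\ne\emptyset
\end{array}
\]
In levels $t\ge3h+4$, siblings have the same index, and they have a common successor in the remaining part. Comparing each line above with the successor lists of the next level, we see that all siblings are covered, except possibly pairs $0{:}X$, $2{:}Y$ in a level $3i+3$ with $X^-\cap Y^+=\emptyset$.

If $i=h$, this intersection contains $A$. If $i<h$, it equals $Y\setminus X$, which is nonempty for $X\ne Y$ because $|X|=|Y|$. The case $i=h-1$ gives the last assertion of the lemma. Finally, for $i<h$, the worlds $0{:}X$ and $2{:}X$ of level $3i+3$ are siblings only if $X\in W^+\cap W^-$ for some $W\in Z_{i+2}$. This forces $i+1=h$ and $X\in A$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:long}
If $\val(\nu)$ is sufficiently large, then every $\HH^+(\Sigma_*)$-derivation of $\psi_\nu$ has at least $\tow(\lfloor\val(\nu)/4\rfloor)$ lines.
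\end{proposition}
\begin{proof}
Given a derivation with $\ell$ lines, take $\Phi$ from Lemma \ref{lem:lines}. Put $s=|\Phi|$ and $h=\lfloor\val(\nu)/3\rfloor-1$. Suppose that $5s\le\tow(h-1)$. Then $|Z_h|\ge2^{5s+1}$ by \eqref{eq:size}, and we can take $A$ as in Lemma \ref{lem:twins}.

By Lemma \ref{lem:false}, all instances of (Tw) and (St) hold in $M_A$. Let $\Diamond\Box\theta\to\Box\Diamond\theta$ belong to $\Phi$, and let $u,v$ be siblings with $\Box\theta$ true at $u$. If $u\downarrow v$, then $\Diamond\theta$ is true at $v$. Otherwise $u$ and $v$ form one of the exceptional pairs of Lemma \ref{lem:siblings}, with index $z\in A$. Let $v'$ be a world in the row of $v$ with index in $A\setminus\{z\}$. Then $u\downarrow v'$, so $\Diamond\theta$ is true at $v'$. Since $\Diamond\theta\in\Phi$, it is true at $v$ as well.

Thus all instances of $\Sigma_*$ in $\Phi$ hold in $M_A$, and therefore so does $\psi_\nu$. This contradicts Lemma \ref{lem:false}. Hence $5s>\tow(\lfloor\val(\nu)/3\rfloor-2)$. As $s=O(\ell+\val(\nu))$, the claim follows.
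\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Theta$ be a correspondent of $\Sigma_*=\{\textup{G},\textup{Tw},\textup{St}\}$.
\begin{enumerate}[(i)]
\item For all sufficiently large $n$, some formula has a first-order derivation from $\Theta$ of degree $O(n)$ with $O(n)$ inferences, while each of its $\HH^+(\Sigma_*)$-derivations has at least $\tow(\tow(n))$ lines.
\item For each $d\ge4$ and all sufficiently large $n$, some formula has a first-order derivation from $\Theta$ with at most $n$ symbols, whose cut formulas are prenex with at most $d$ quantifier blocks, while each of its $\HH^+(\Sigma_*)$-derivations has at least $\tow(\exp_{d-3}(n))$ lines.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Propositions \ref{prop:short} and \ref{prop:long} to suitable numerals. For (i), take $(\cdots(\T\cdot\T)\cdots)\cdot\T$ with $n+1$ occurrences of $\T$. Its value is $\tow(n+1)$, which is at least $4\tow(n)$ for $n\ge2$.

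For (ii), put $j=\lfloor n^{1/4}\rfloor$. The numeral $\T\cdot(\T\cdot(\cdots\T))$ with $j$ applications has left depth $1$ and value $\exp_2(j)$. Apply the operation $\nu\mapsto\nu\cdot\T$ to it $d-4$ times. The result has left depth $d-3$ and value $\exp_{d-2}(j)$. For large $n$, the derivation from Proposition \ref{prop:short}(ii) has at most $n$ symbols, and $\exp_{d-2}(j)\ge4\exp_{d-3}(n)$.
\end{proof}

\section{Extending the lower bound}\label{sec:ext}

This section shows that the lower bound depends neither on the number of modalities nor on the particular rules of $\HH^+$.

\subsection{Extending the lower bound to one modality}

We simulate several modalities by one, in the manner of Thomason (cf.~\cite{KW}).

\begin{theorem}\label{thm:uni}
There are a Sahlqvist formula $\varphi$ with one unary modality and a constant $c$ such that Theorem \ref{thm:lower} holds for $\{\varphi\}$ in place of $\Sigma_*$, with $d>c$ in place of $d\ge4$ and $\exp_{d-c}$ in place of $\exp_{d-3}$.
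\end{theorem}
\begin{proof}
First we remove the boxes from the antecedents. Add modalities $\Diamond'$ and $\dia{\oo'}$, and let $\Sigma'$ consist of (Tw) and
\begin{gather*}
p\to\Box\Diamond'p,\qquad p\to\Box'\Diamond p,\qquad p\to[\oo]\dia{\oo'}p,\qquad p\to[\oo']\dia\oo p,\\
\Diamond'\Diamond p\to\Diamond\Diamond'p,\qquad\qquad(\dia\oo\top\wedge p)\cdot q\to[\oo](\dia{\oo'}p\wedge\Box\dia{\oo'}q).
\end{gather*}
The first line says that the new relations are the converses of $R$ and $R_\oo$. Given this, the formulas in the second line correspond to (g) and (st).

Number the eight modalities $1,\dots,8$, and let $\dia*$ be a single new modality. For $0\le j\le8$ put
\[\delta_j:=\dia*^9\top\wedge\dia*\big(\dia*^j\top\wedge[*]^{j+1}\bot\big).\]
Translate $\dia j\theta$ as $\dia*(\delta_j\wedge\dia*(\delta_0\wedge\theta))$, and translate boxes dually. Let $\varphi$ be the conjunction of the translations of the members of $\Sigma'$. It is a Sahlqvist formula, because the antecedents are built from variables and variable-free formulas by $\wedge$ and $\dia*$, and all variables occur positively in the consequents.

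In every unimodal frame, the translated modalities are those of eight first-order definable relations, and $\varphi$ is valid if and only if these relations validate $\Sigma'$. So the sequents (1)--(5) of Proposition \ref{prop:short} remain valid for the defined relations. Decomposing a translated application still takes a bounded number of inferences, and $H_k$ now has a prenex form with $k+O(1)$ blocks. Hence Proposition \ref{prop:short} holds for the translation of $\psi_\nu$, with a larger constant in place of $3$ in the hypothesis on $\lambda(\nu)$.

For the lower bound, expand $M_A$ by the two converse relations, and let $W$ be its set of worlds. The unimodal model $M'_A$ has worlds $W\times\{0,\dots,8\}$, $e_0,\dots,e_8$ and $\infty$. Its edges are
\[e_{j+1}\to e_j\ \ (j<8),\qquad\infty\to\infty,\qquad(w,j)\to e_j,\qquad(w,j)\to\infty,\]
and, for $j\ge1$, the edges $(w,0)\to(w,j)$ and the edges $(w,j)\to(w',0)$ with $wR_jw'$. Variables are interpreted on $W\times\{0\}$ as in $M_A$, and are false elsewhere.

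The formula $\dia*^j\top\wedge[*]^{j+1}\bot$ is true only at $e_j$, so $\delta_j$ is true exactly on $W\times\{j\}$. The eight defined relations therefore form a copy of $M_A$ on $W\times\{0\}$ and leave all other worlds isolated. Consequently, if $\val(\nu)\ge3h+3$, the translation of $\psi_\nu$ does not hold in $M'_A$. Moreover, every conjunct of $\varphi$ is valid in the frame of $M'_A$, except the translation of $\Diamond'\Diamond p\to\Diamond\Diamond'p$.

The instance of that conjunct by a formula $\theta$ says that, if $u$ has a sibling $v$ satisfying $\theta$, then $u\downarrow v'$ for some $v'$ satisfying $\theta$. The family $(M'_A)$ is uniform with $45$ rows, namely the nine copies of each former row. Choose $A$ by Lemma \ref{lem:twins}. If $\theta\in\Phi$, then by Lemma \ref{lem:siblings} we can take for $v'$ either $v$ itself or another world of its row with index in $A$. So the proof of Proposition \ref{prop:long} applies with $45$ in place of $5$. Choosing numerals as in Theorem \ref{thm:lower} completes the proof.
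\end{proof}

\subsection{Extending the lower bound to other calculi}

A derivation with $\ell$ lines which uses the substitution rule can be unfolded into a tree, and the substitutions can then be pushed to the axioms. This gives a derivation without that rule with at most $2^\ell$ lines. The proof of Proposition \ref{prop:long} has more than one exponential to spare, so Theorems \ref{thm:lower} and \ref{thm:uni} also hold in the presence of substitution.

Adding finitely many derivable schematic rules saves at most a constant factor in the number of lines. This covers the proper display calculus for $\Sigma_*$ with cut \cite{Kra,GMPTZ}, whose sequents translate into formulas with converse modalities, and whose rules translate into rules derivable in $\HH^+(\Sigma_*)$. So Theorem \ref{thm:lower} also bounds the number of inferences in that calculus.

\section{Conclusions and future work}\label{sec:concl}

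\paragraph{Main contributions.} For finitely many inductive axioms with unary modalities, the passage from first-order derivations of degree $n$ to modal derivations costs at most $\tow(\tow(O(n)))$, and for some Sahlqvist axioms this is optimal. Bounding the quantifier blocks in prenex cuts by $d$ lowers the worst-case height of the tower to a $(d\pm O(1))$-fold exponential. The upper bound holds for correspondents of any quantifier complexity, and the geometric correspondents of analytic axioms already attain it.

\paragraph{Related work.} We know of no earlier published determination of this cost. Hrube\v s \cite{Hru} proved exponential lower bounds on the number of lines in Hilbert calculi for K, S4 and other logics, and Je\v r\'abek \cite{Jer} compared extended and substitution Frege systems for large classes of logics. Translations between labelled and display calculi are given by Ciabattoni, Lyon, Ramanayake and Tiu \cite{CLRT}. Lyon \cite{Lyo} shows that cut-free display proofs for primitive tense logics are polynomially equivalent to a restricted class of labelled proofs. Rathjen \cite{Rat} measures another conservativity theorem for geometric axioms, that of classical over intuitionistic logic, and finds the passage feasible.

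Several of our tools adapt known ideas. Section \ref{sec:upper} replaces the topological argument of Sambin and Vaccaro \cite{SV} by approximations based on Fine's normal forms \cite{Fin}. Modal approximations of first-order conditions were studied by Hodkinson \cite{Hod}. The inner tower of the lower bound is that of Statman and Orevkov \cite{Sta,Ore}. The use of colourings to express the presence of cycles goes back to Hughes \cite{Hug}, and the iterated middle layers of Section \ref{sec:models} are borrowed from the theory of arc colourings \cite{HE,PR}.

\paragraph{Future prospects.} The axiom of Theorem \ref{thm:uni} is not analytic, and we do not know whether an analytic axiom with one modality attains the bound. Lemma \ref{lem:forced} depends on the inductive shape of the axioms. It would be interesting to know whether any single computable bound, up to constants, serves for all canonical axioms which have a first-order correspondent.

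\end{document}
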